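# A SHORT PROOF OF CORRECTED CONVERGENCE THEOREMS FOR A RESTRICTED INEXACT NEWTON-TYPE METHOD UNDER METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the restricted inexact Newton-type method for a generalized equation $0\in f(x)+F(x)$ in Banach spaces. Rashid (J. Comput. Math., 2022) stated that, under metric regularity and smallness assumptions, every sequence generated by the method from near a reference point converges to a solution, linearly or quadratically. We show by examples that both of his theorems are false as printed. We then prove their conclusions, with the same or weaker restrictions on the constants, after adding two conditions on the closed-graph mapping that describes the inexactness. The first asks that the residual of a step lie in a fixed ball and be almost admissible at the new point; it cannot be omitted. The second asks that the stopping test accept only solutions; it is necessary. One short argument gives both rates, using only completeness and the mean value inequality. The two conditions hold for the exact method, and for variational inequalities with a sufficiently small forcing term.

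*Mathematics subject classification:* 47H04, 49J53, 65K10, 90C30.

*Key words:* Generalized equation, Inexact Newton-type method, Metric regularity, Semilocal convergence, Counterexample.

## 1. Introduction

Consider Banach spaces $X$ and $Y$, a Fréchet differentiable function $f:X\to Y$, and a mapping $F:X\rightrightarrows Y$ whose graph is closed. Our subject is the generalized equation

$$0\in f(x)+F(x). \tag{1.1}$$

This model, due to Robinson [19], includes equations, systems of inequalities and variational inequalities.

Newton's method for (1.1) works with the partial linearization

$$\mathcal W_x(u):=f(x)+\mathcal Df(x)(u-x)+F(u)$$

and solves $0\in\mathcal W_{x_k}(x_{k+1})$; see Dontchev [7]. Extending the inexact method of Dembo, Eisenstat and Steihaug [6], Dontchev and Rockafellar [9] asked only that $\mathcal W_{x_k}(x_{k+1})$ meet a set of admissible errors. Under metric regularity they obtained one convergent sequence [9, Theorem 4]. Related local results appear in [5, 13], and semilocal results in [4, 11, 13, 20].

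To make every sequence converge, one can require the steps to be shortest or nearly shortest, as in [12, 16, 17, 18]. Rashid [15] applied this restriction to the inexact method. We write $\mathcal R(x,u)$ for his error set $\mathcal R_x(x,u)$, and we read his closedness assumption as saying that $\mathcal R:X\times X\rightrightarrows Y$ has closed graph. An element of $\mathcal W_x(u)\cap\mathcal R(x,u)$ will be called a *residual* of the pair $(x,u)$. Put

$$\Lambda(x):=\{s\in X:\ \mathcal W_x(x+s)\cap\mathcal R(x,x+s)\neq\emptyset\}.$$

**Algorithm 1.1** (The restricted inexact Newton-type method [15])

- Step 1. Fix $\eta>1$ and $x_0\in X$, and set $k:=0$.
- Step 2. Stop if $0\in\Lambda(x_k)$.
- Step 3. Select $s_k\in\Lambda(x_k)$ with $\|s_k\|\le\eta\,d(0,\Lambda(x_k))$.
- Step 4. Set $x_{k+1}:=x_k+s_k$, increase $k$ by one, and return to Step 2.

Theorems 3.1 and 3.2 of [15] assert that every sequence generated from near a reference point converges to a solution of (1.1), linearly and quadratically respectively. **These theorems are false as printed, so we do not prove them in that form.** Under their hypotheses the algorithm may stop at a point that is not a solution, move on a circle forever, or converge sublinearly (Section 4.2).

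We prove their conclusions under two additional conditions, stated precisely in Section 3.

- Condition (C1) says that each residual of $(x,u)$ lies in a fixed ball, and that its distance to $\mathcal R(u,u)$ obeys the same bound as the linearization error.
- Condition (C2) says that Step 2 stops only at solutions.

No restriction of [15] on the constants is tightened. Given the hypotheses of [15] and (C1), the asserted conclusion holds if and only if (C2) holds near the reference point.

The argument in [15] imports a perturbation lemma for metric regularity from [17] and, like [9], the coincidence theorem of [8]. It checks the four hypotheses of that theorem and runs an induction, separately for each rate. We use neither result. One successive approximation, Lemma 2.1, treats the change of linearization and the inexactness together. It yields both the existence of a step and a bound on its length. One induction then gives both rates.

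The technique behind Lemma 2.1 is classical: it is the iteration of Lyusternik, Graves [10] and Nadler [14]. The lemma itself is a variant of the local coincidence theorems in [1, 2, 8], and we prove it in full. Bounding each step by the linearization error of the previous one is Kantorovich's argument, used in [12, 15, 16, 18]. A single modulus covering several rates is also used, for another method, in [20].

Section 2 contains the assumptions and the lemma, and Section 3 the convergence theorems. Section 4 gives the application and the counterexamples, and Section 5 concludes.

## 2. Notations and Preliminary Results

We write $\mathbb B(x,\alpha)$ for a closed ball and $d(x,A):=\inf_{a\in A}\|x-a\|$, with $d(x,\emptyset)=\infty$.

Algorithm 1.1 is *well defined* from $x_0$ if $\Lambda(x_k)\ne\emptyset$ at every iterate it can reach. If $0<d(0,\Lambda(x_k))<\infty$, then Step 3 can be carried out, because $\eta>1$. If $d(0,\Lambda(x_k))=0$, no nonzero step is allowed, and we regard the run as ended. This is exactly Step 2 when $\Lambda(x_k)$ is closed. A run that ends at $x_k$ is continued as a constant sequence, with $s_j=0$ for $j\ge k$.

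Fix $\bar x\in X$ and $\bar y\in f(\bar x)+F(\bar x)$. Let $r_{\bar x},r_{\bar y},b,\kappa,\varepsilon$ be positive, let $\mu\ge0$, and put

$$U:=\mathbb B(\bar x,r_{\bar x}/2),\qquad V:=\mathbb B(\bar y,b).$$

The following assumptions are in force throughout Sections 2 and 3. All of them follow from the hypotheses of either theorem of [15].

**(A1)** $\mathcal W_{\bar x}$ is *metrically regular* with constant $\kappa$:

$$d(u,\mathcal W_{\bar x}^{-1}(y))\le\kappa\,d(y,\mathcal W_{\bar x}(u))\quad\text{for }u\in\mathbb B(\bar x,r_{\bar x}),\ y\in\mathbb B(\bar y,r_{\bar y}).$$

**(A2)** $\|\mathcal Df(x)-\mathcal Df(x')\|\le\varepsilon$ for $x,x'\in U$, and $b+\varepsilon r_{\bar x}\le r_{\bar y}$.

**(A3)** $\kappa(\varepsilon+\mu)<1$, and $\mathcal R$ is *partially Lipschitz-like* with constant $\mu$:

$$d(w,\mathcal R(x,u'))\le\mu\|u-u'\|\quad\text{for }x,u,u'\in U,\ w\in\mathcal R(x,u)\cap V.$$

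Define

$$\lambda:=\frac{\kappa}{1-\kappa\varepsilon},\qquad K:=\frac{\kappa}{1-\kappa(\varepsilon+\mu)},\qquad L:=1+\mu K=\frac K\lambda .$$

Let $\omega(t):=\varepsilon t$. If $\mathcal Df$ is Lipschitz on $U$ with constant $\ell>0$, we may take $\omega(t):=\ell t^2/2$ instead. In both cases $\omega$ is continuous and strictly increasing, and $\omega(t)/t$ is nondecreasing. Set $Z(x,u):=f(x)+\mathcal Df(x)(u-x)-f(u)$. For either choice of $\omega$, the definitions and the mean value inequality give

$$\mathcal W_x(u)=\mathcal W_u(u)+Z(x,u),\qquad\|Z(x,u)\|\le\omega(\|u-x\|)\qquad(x,u\in U). \tag{2.1}$$

Note that $\mathcal W_u(u)=f(u)+F(u)$.

**Lemma 2.1.** *Assume (A1)–(A3). Let $x\in U$, $v\in X$, $y\in Y$ and $t>0$ satisfy*

$$d(y,\mathcal W_x(v))+d(y,\mathcal R(x,v))<t,\qquad\mathbb B(v,Kt)\subseteq U,\qquad\mathbb B(y,Lt)\subseteq V.$$

*Then there is $u\in\mathbb B(v,Kt)$ such that $(x,u)$ has a residual $w\in\mathbb B(y,Lt)$.*

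*Proof.* Let $h:=Z(\bar x,\cdot)-Z(x,\cdot)$, so that $\mathcal W_{\bar x}=\mathcal W_x+h$. The function $h$ is affine with linear part $\mathcal Df(\bar x)-\mathcal Df(x)$, so it is $\varepsilon$-Lipschitz. Also $\|h(\bar x)\|=\|Z(x,\bar x)\|\le\varepsilon r_{\bar x}/2$. Hence $\|h\|\le\varepsilon r_{\bar x}\le r_{\bar y}-b$ on $U$, and (A1) gives

$$d\big(u,\mathcal W_{\bar x}^{-1}(w+h(u))\big)\le\kappa\,d(w,\mathcal W_x(u))\qquad(u\in U,\ w\in V). \tag{2.2}$$

Put $q:=\kappa(\varepsilon+\mu)$ and $u_0:=v$. Choose $w_0\in\mathcal R(x,v)$ with $d(y,\mathcal W_x(v))+\|y-w_0\|<t$. We construct $u_j,w_j$ such that

$$w_j\in\mathcal R(x,u_j),\qquad d(w_j,\mathcal W_x(u_j))<q^jt, \tag{2.3}$$

$$\|u_{j+1}-u_j\|<\kappa q^jt,\qquad\|w_{j+1}-w_j\|\le\mu\kappa q^jt. \tag{2.4}$$

Clearly (2.3) holds for $j=0$. Suppose that the points up to index $j$ have been found. Summing (2.4) over the earlier indices shows that $u_j\in\mathbb B(v,Kt)\subseteq U$ and $w_j\in\mathbb B(y,Lt)\subseteq V$. By (2.2) and (2.3), there is $u_{j+1}$ satisfying the first inequality of (2.4) and

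$$w_j+h(u_j)-h(u_{j+1})\in\mathcal W_x(u_{j+1}). \tag{2.5}$$

By (A3), some $w_{j+1}\in\mathcal R(x,u_{j+1})$ satisfies the second inequality of (2.4). (If $\mu=0$, take $w_{j+1}=w_j$, using that $\mathcal R$ has closed values.) Then (2.5) gives

$$d(w_{j+1},\mathcal W_x(u_{j+1}))\le\|w_{j+1}-w_j\|+\varepsilon\|u_{j+1}-u_j\|<q^{j+1}t,$$

which completes the construction.

By (2.4), $u_j\to u\in\mathbb B(v,Kt)$ and $w_j\to w\in\mathbb B(y,Lt)$. The graphs of $\mathcal R$ and $\mathcal W_x$ are closed, so (2.3) and (2.5) yield $w\in\mathcal R(x,u)\cap\mathcal W_x(u)$. $\square$

## 3. Convergence Analysis

The two additional conditions refer to a neighborhood $N\subseteq U$ of $\bar x$ and to constants $\beta\in[0,b)$ and $\theta\in[0,1]$.

**(C1)** For $x,u\in N$, every residual $w$ of $(x,u)$ satisfies

$$\|w-\bar y\|\le\beta\qquad\text{and}\qquad d(w,\mathcal R(u,u))\le\theta\,\omega(\|u-x\|).$$

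**(C2)** Every $x\in N$ with $0\in\Lambda(x)$ solves (1.1).

The next proposition contains the whole convergence argument.

**Proposition 3.1.** *Assume (A1)–(A3). Let $\delta>0$ satisfy*

$$4\delta\le r_{\bar x},\qquad4\eta K\omega(\delta)\le\delta,\qquad L\omega(\delta)\le b-\beta, \tag{3.1}$$

*and let (C1) and (C2) hold on $\mathbb B(\bar x,2\delta)$. Suppose that*

$$\|x_0-\bar x\|\le\frac{\delta}{4\eta},\qquad\omega(\|x_0-\bar x\|)+d(\bar y,\mathcal R(x_0,\bar x))<\omega(\delta). \tag{3.2}$$

*Then Algorithm 1.1 is well defined from $x_0$. Every sequence it generates converges to a solution $x^*\in\mathbb B(\bar x,5\delta/4)$ of (1.1), and*

$$\|s_0\|<\delta/2,\qquad\|s_{k+1}\|\le(1+\theta)\eta K\,\omega(\|s_k\|)\le\tfrac12\|s_k\|. \tag{3.3}$$

*Proof.* By (3.1), we have $K\omega(\tau)\le\tau/(4\eta)$ for $0\le\tau\le\delta$. Also by (3.1), the two inclusions required in Lemma 2.1 hold whenever $v\in\mathbb B(\bar x,3\delta/2)$, $y\in\mathbb B(\bar y,\beta)$ and $t\le\omega(\delta)$.

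*(a) A short step can be followed by a shorter one.* Let $x,u\in\mathbb B(\bar x,3\delta/2)$ with $\|u-x\|<\tau\le\delta/2$, and let $w$ be a residual of $(x,u)$. By (C1) and (2.1), $w\in\mathbb B(\bar y,\beta)$ and

$$d(w,\mathcal W_u(u))+d(w,\mathcal R(u,u))<t:=(1+\theta)\omega(\tau)\le\omega(\delta).$$

Apply Lemma 2.1 with $(u,u,w)$ in place of $(x,v,y)$. It gives a point $u'$ and a residual $w'$ of $(u,u')$ such that

$$\|u'-u\|\le(1+\theta)K\omega(\tau)<\tau/2,\qquad\|w'-w\|\le2L\omega(\tau). \tag{3.4}$$

*(b) Convergence.* By (2.1), $d(\bar y,\mathcal W_{x_0}(\bar x))\le\omega(\|x_0-\bar x\|)$. So (3.2) allows us to apply Lemma 2.1 to $(x_0,\bar x,\bar y)$ with some $t<\omega(\delta)$. This gives

$$d(0,\Lambda(x_0))\le\|x_0-\bar x\|+Kt<\delta/(2\eta),$$

and hence $\|s_0\|<\delta/2$.

Suppose that $\|s_i\|<2^{-i-1}\delta$ for $i\le k$. Then $x_0,\dots,x_{k+1}\in\mathbb B(\bar x,5\delta/4)$. If $s_k=0$, the run has ended and $s_{k+1}=0$. Otherwise, apply (a) to $(x_k,x_{k+1})$ and let $\tau\downarrow\|s_k\|$. We obtain

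$$d(0,\Lambda(x_{k+1}))\le(1+\theta)K\omega(\|s_k\|).$$

Thus $s_{k+1}$ exists, and every choice of it satisfies (3.3). By induction, the algorithm is well defined and $x_k\to x^*\in\mathbb B(\bar x,5\delta/4)$.

*(c) The limit is a solution.* Fix $\tau\in(0,\delta/8]$. For large $k$ we have $d(0,\Lambda(x_k))\le\|s_k\|<\tau$. So there is a pair $(z_0,z_1)$ with $z_0=x_k$ and $\|z_1-z_0\|<\tau$ that has a residual $w_0$. Apply (a) repeatedly, with $\tau,\tau/2,\tau/4,\dots$. This produces points $z_j$ and residuals $w_j$ of $(z_j,z_{j+1})$ with

$$\|z_{j+1}-z_j\|<2^{-j}\tau,\qquad\|w_{j+1}-w_j\|\le2^{1-j}L\omega(\tau).$$

Each application is legitimate, since the points stay in $\mathbb B(x_k,2\tau)\subseteq\mathbb B(\bar x,3\delta/2)$. Hence $z_j\to z\in\mathbb B(x_k,2\tau)$ and $w_j\to w$. By (2.1) and the closedness of the graphs of $f+F$ and $\mathcal R$, we have $w\in\mathcal W_z(z)\cap\mathcal R(z,z)$. By (C2), $z$ solves (1.1).

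Letting $k\to\infty$ and then $\tau\to0$, we find that $x^*$ is a limit of solutions. The solution set is closed, so $x^*$ solves (1.1). $\square$

Part (c) uses an auxiliary sequence because the residuals of the run itself are not known to converge. A related approximation by coincidence points is studied in [3].

It remains to check (3.1) and (3.2) for the constants of [15].

### 3.1. Linear Convergence

In this subsection $\omega(t)=\varepsilon t$. As in [15], we take

$$b=\min\Big\{r_{\bar y}-2\varepsilon r_{\bar x},\ \frac{r_{\bar x}(1-\kappa\varepsilon)}{4\kappa}\Big\}>0,\qquad0<\delta\le\min\Big\{\frac{r_{\bar x}}4,\ \lambda b\Big\},\qquad\|\bar y\|<\omega(\delta). \tag{3.5}$$

The paper [15] also assumes that

$$d(\bar y,\mathcal R(x,\bar x))\le\omega(\|x-\bar x\|)\qquad(x\in U). \tag{3.6}$$

Taking $x=\bar x$ in (3.6) gives $0\in\Lambda(\bar x)$. So under (3.6), the desired conclusion can hold only if $\bar x$ is already a solution. To allow other reference points, we also consider the weaker assumption

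$$d(\bar y,\mathcal R(x,\bar x))\le\|\bar y\|+\omega(\|x-\bar x\|)\qquad(x\in U). \tag{3.7}$$

**Theorem 3.1.** *Assume (A1)–(A3), (3.5) and $\varepsilon(4\eta+1)\kappa<1-\kappa\mu$.*

*(i) Suppose that (3.7) holds, and that (C1) and (C2) hold on $\mathbb B(\bar x,2\delta)$ with $\beta=3b/4$. Then there is $\hat\delta>0$ such that Algorithm 1.1 is well defined from every $x_0\in\mathbb B(\bar x,\hat\delta)$, and every sequence generated from such a point converges linearly to a solution $x^*\in\mathbb B(\bar x,r_{\bar x})$ of (1.1). More precisely,*

$$\|s_{k+1}\|\le l\|s_k\|,\qquad\|x_k-x^*\|\le l^k\delta,\qquad\text{where }\ l:=(1+\theta)\eta K\varepsilon<\frac{1+\theta}4 .$$

*(ii) Suppose that (3.6) holds, and that (C1) holds on some neighborhood of $\bar x$ with some $\beta<b$. Then the conclusion of (i) holds if and only if (C2) holds on some neighborhood of $\bar x$.*

*Proof.* The inequality $\varepsilon(4\eta+1)\kappa<1-\kappa\mu$ says that $4\eta K\varepsilon<1$. Hence $4\eta K\omega(\delta)\le\delta$, and so

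$$L\omega(\delta)=K\omega(\delta)/\lambda\le\delta/(4\lambda)\le b/4. \tag{3.8}$$

(i) By (3.8), condition (3.1) holds. Choose $\hat\delta\in(0,\delta/(4\eta)]$ with $\|\bar y\|+2\omega(\hat\delta)<\omega(\delta)$. Then (3.7) gives (3.2) on $\mathbb B(\bar x,\hat\delta)$, and Proposition 3.1 applies. The estimates follow from (3.3) by summing a geometric series.

(ii) Suppose that (C2) holds near $\bar x$. Choose $\delta'\in(0,\delta]$ so small that $L\omega(\delta')\le b-\beta$ and both (C1) and (C2) hold on $\mathbb B(\bar x,2\delta')$. Then $\delta'$ satisfies (3.1). Put $\hat\delta:=\delta'/(4\eta)$. Since $2\omega(\hat\delta)<\omega(\delta')$, assumption (3.6) gives (3.2) for $\delta'$ on $\mathbb B(\bar x,\hat\delta)$. So Proposition 3.1 applies again.

Conversely, suppose that the conclusion holds. If $x_0\in\mathbb B(\bar x,\hat\delta)$ and $0\in\Lambda(x_0)$, then the generated sequence is constant, so $x_0$ is a solution. $\square$

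If $\theta\le1/3$, the convergence is also q-linear. Indeed, $\|x_{k+1}-x^*\|\le\frac l{1-l}\|s_k\|$, and the triangle inequality gives $\|x_{k+1}-x^*\|\le\frac l{1-2l}\|x_k-x^*\|$ with $l<1/3$.

**Corollary 3.1.** *Assume (A1)–(A3), (3.5) and $\varepsilon(4\eta+1)\kappa<1-\kappa\mu$. Suppose that, for all $x,u\in U$,*

$$0\in\mathcal R(x,u),\quad\text{and}\quad\|w\|\le\min\{b/2,\ \theta\omega(\|u-x\|)\}\ \text{ for every residual $w$ of $(x,u)$}. \tag{3.9}$$

*Then the conclusion of Theorem 3.1(i) holds.*

*Proof.* Since $0$ belongs to every $\mathcal R(x,u)$ with $x,u\in U$, (3.9) gives (3.7) and the second inequality of (C1). By (3.5) and (3.8), $\|\bar y\|\le b/4$, so every residual satisfies $\|w-\bar y\|\le3b/4$. Finally, a residual of $(x,x)$ must be $0$, which gives (C2). $\square$

The corollary covers the exact method $\mathcal R\equiv\{0\}$, studied in [17]. There we may take $\mu=\theta=0$, and $l=\eta\lambda\varepsilon$ is the ratio that appears in [15].

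### 3.2. Quadratic Convergence

Now let $\mathcal Df$ be Lipschitz on $U$ with constant $\ell>0$. In all the conditions above we take $\varepsilon=\ell r_{\bar x}$ and $\omega(t)=\ell t^2/2$.

**Theorem 3.2.** *With these choices, assume (A1)–(A3), (3.5) and*

$$\kappa\ell(9\eta\delta+2r_{\bar x})\le2(1-\kappa\mu). \tag{3.10}$$

*Then statements (i) and (ii) of Theorem 3.1 hold with quadratic convergence in place of linear convergence. The estimates become*

$$\|s_{k+1}\|\le\eta K\ell\|s_k\|^2,\qquad\|x_{k+1}-x^*\|\le2\eta K\ell\,\|x_k-x^*\|^2 .$$

*Proof.* Inequality (3.10) says that $9\eta K\ell\delta\le2$. Hence $4\eta K\omega(\delta)\le\delta$, and (3.8) holds. The verification of (3.1) and (3.2), and the converse in (ii), are now exactly as in Theorem 3.1.

By (3.3), $\|s_{k+1}\|\le\eta K\ell\|s_k\|^2\le\|s_k\|/9$. Therefore

$$\|x_{k+1}-x^*\|\le\tfrac98\|s_{k+1}\|\le\tfrac18\|s_k\|,\qquad\text{and so}\qquad\|x_k-x^*\|\ge\tfrac78\|s_k\|.$$

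Together these give $\|x_{k+1}-x^*\|\le\frac{72}{49}\eta K\ell\|x_k-x^*\|^2$. $\square$

The proof of Corollary 3.1 also gives the following.

**Corollary 3.2.** *With $\varepsilon=\ell r_{\bar x}$ and $\omega(t)=\ell t^2/2$, assume (A1)–(A3), (3.5), (3.9) and (3.10). Then Algorithm 1.1 is well defined from every point sufficiently close to $\bar x$, and every sequence generated from such a point converges quadratically to a solution of (1.1).*

**Remark 3.1.** The hypotheses of [15, Theorem 3.1] amount to (A1)–(A3) with $\mu>0$, (3.5), (3.6) and $\varepsilon(4\eta+1)\kappa<1-\kappa\mu$, together with

$$\delta\le\min\{1,\ b/(3\varepsilon)\},\qquad\lim_{x\to\bar x}d(\bar y,\mathcal W_x(x))=0.$$

Those of [15, Theorem 3.2] amount to (A1)–(A3) with $\mu>0$, (3.5) and (3.6) for the quadratic choices, the same limit condition, and

$$\delta\le\min\{1,\sqrt{b/(6\ell)}\},\qquad(\kappa+1)\ell(9\eta\delta+2r_{\bar x})\le2(1-\kappa\mu).$$

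Thus they imply all our hypotheses except (C1) and (C2). Each statement also has a clause about points of $\mathcal R(x,u)\cap V$ belonging to $\mathcal W_x(u)$; see [15, (3.16), (3.52)]. We return to it in Section 4.2.

There is a second way to repair the theorems. The proofs in [15] treat a run as if it came with points $w_k\in V$ such that

$$\begin{gathered}x_k+\Lambda(x_k)=\mathcal W_{x_k}^{-1}(w_k),\qquad w_{k+1}\in\mathcal W_{x_k}(x_{k+1}),\\ d(w_0,\mathcal W_{x_0}(x_0))\le\omega(\delta),\qquad w_k\to0 .\end{gathered}\tag{3.11}$$

See formula (3.44) there, the line before (3.45), formula (3.21), and the final passage to the limit. These properties do not follow from the hypotheses. If they are assumed in place of (C1) and (C2), then Lemma 2.1 directly gives the step estimates claimed in [15].

**Proposition 3.2.** *Assume the hypotheses in the first sentence of Theorem 3.1 or of Theorem 3.2. Let $\{x_k\}$ be generated from $x_0\in\mathbb B(\bar x,\delta)$ and satisfy (3.11) with $w_k\in V$. Then $\{x_k\}$ converges to a solution of (1.1), and*

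$$\|s_0\|\le\eta\lambda\omega(\delta)\le\delta/4,\qquad\|s_{k+1}\|\le\eta\lambda\omega(\|s_k\|)\le\|s_k\|/4 .$$

*Proof.* Apply Lemma 2.1 to $(x_k,x_k,w_k)$, with the constant mapping $\{w_k\}$ in place of $\mathcal R$ and with $\mu=0$. The constants $K$ and $L$ of the lemma then become $\lambda$ and $1$. We use the radius $b+\varepsilon r_{\bar x}$ in place of $b$, which (3.5) permits. Since $\lambda\omega(\delta)<\delta/4$ and $\omega(\delta)<\varepsilon r_{\bar x}$, we obtain

$$d(0,\Lambda(x_k))=d(x_k,\mathcal W_{x_k}^{-1}(w_k))\le\lambda\,d(w_k,\mathcal W_{x_k}(x_k))$$

whenever $x_k\in\mathbb B(\bar x,3\delta/2)$ and the last distance is at most $\omega(\delta)$. By (2.1) and (3.11),

$$w_{k+1}-Z(x_k,x_{k+1})\in\mathcal W_{x_{k+1}}(x_{k+1})=f(x_{k+1})+F(x_{k+1}).$$

So $d(w_{k+1},\mathcal W_{x_{k+1}}(x_{k+1}))\le\omega(\|s_k\|)$. The estimates follow by induction, and they keep the iterates in $\mathbb B(\bar x,4\delta/3)$. Passing to the limit in the last inclusion finishes the proof. $\square$

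## 4. Application and Examples

We first verify the added conditions for a standard error model. We then show that they cannot be dropped.

### 4.1. Application to Variational Inequality

Let $X=Y=\mathbb R^n$ with the Euclidean norm. Let $C$ be a nonempty closed convex set with normal cone mapping $N_C$ and projection $P_C$. For $F=N_C$, problem (1.1) asks for $x\in C$ such that $\langle f(x),u-x\rangle\ge0$ for all $u\in C$. As in [9, 15], we measure errors by $M(x):=P_C(x-f(x))-x$. Put

$$\mathcal R(x,u):=\mathbb B\big(0,c\|M(x)\|^p\big),$$

with $p=1$ in the linear case and $p=2$ in the quadratic case. This mapping has closed graph and is partially Lipschitz-like with $\mu=0$.

Assume the hypotheses of Corollary 3.1 or 3.2 other than (3.9), and let $m:=2+\sup_U\|\mathcal Df\|$. Since $M$ is bounded on $U$, every sufficiently small $c>0$ satisfies

$$c(2m)^p\le\omega(1),\qquad c\|M(x)\|^p\le\tfrac12\min\{b,\|M(x)\|\}\quad(x\in U).$$

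Let $w$ be a residual of $(x,u)$ with $x,u\in U$. Then $u=P_C\big(u+w-f(x)-\mathcal Df(x)(u-x)\big)$. As $P_C$ is nonexpansive,

$$\|M(x)\|\le m\|u-x\|+\|w\|\le m\|u-x\|+\tfrac12\|M(x)\|.$$

Hence $\|w\|\le c(2m)^p\|u-x\|^p\le\omega(\|u-x\|)$, and (3.9) holds with $\theta=1$. So every run started near $\bar x$ converges to a solution of the variational inequality, linearly for $p=1$ and quadratically for $p=2$.

### 4.2. Counterexamples

In all three examples we take $\bar x=0$, $\|\bar y\|\le10^{-3}$ and

$$r_{\bar x}=r_{\bar y}=\kappa=1,\qquad\eta=2,\qquad\varepsilon=\ell=\mu=\tfrac1{20},\qquad b=\tfrac{19}{80},\qquad\delta=\tfrac14 .$$

These values satisfy every numerical restriction in Remark 3.1, for both theorems. In particular,

$$\lambda b=\tfrac14,\qquad\varepsilon(4\eta+1)\kappa=\tfrac9{20}<\tfrac{19}{20},\qquad(\kappa+1)\ell(9\eta\delta+2r_{\bar x})=\tfrac{13}{20}\le\tfrac{19}{10},\qquad2\|\bar y\|<\tfrac1{320}=\ell\delta^2.$$

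In each example $f$ is linear, the graphs are closed, and $d(\bar y,\mathcal W_x(x))\to0$ as $x\to0$. Moreover $\bar y\in\mathcal R(x,u)$ for all $x,u$, so (3.6) holds for both choices of $\omega$. Only (A1) and (A3) remain to be checked.

**Example 4.1** (the limit is not a solution). Let $X=Y=\mathbb R$ and

$$f\equiv0,\qquad\bar y=10^{-3},\qquad F(u)=[\bar y-|u|,\ \bar y+|u|],\qquad\mathcal R\equiv\{\bar y\}.$$

Then $d(u,F^{-1}(y))=\max\{|y-\bar y|-|u|,0\}=d(y,F(u))$, which gives (A1). Conditions (A3) and (C1) are trivial. Since $0\in\Lambda(x)$ for every $x$, the algorithm stops at $x_0$. But no point with $|x_0|<10^{-3}$ solves (1.1).

Here $\mathcal R(x,u)\subseteq\mathcal W_x(u)\cap V$ for all $x$ and $u$. So both theorems of [15] fail even if their clauses (3.16) and (3.52) are read as hypotheses on every point of every $\mathcal R(x,u)$.

**Example 4.2** (no convergence, or slow convergence). Let $X=Y=\mathbb C$, viewed as $\mathbb R^2$. For a continuous function $g$, let

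$$f(x)=x,\qquad F\equiv\{0\},\qquad\bar y=0,\qquad\mathcal R(x,u)=\{0,\ g(x)\}.$$

Then $\mathcal W_x(u)=\{u\}$, and (A1) and (A3) hold. We have $\Lambda(x)=\{-x,\ g(x)-x\}$. Whenever $0<2|g(x_k)-x_k|<|x_k|$, Step 3 forces $x_{k+1}=g(x_k)$. Let $0<|x_0|<b$.

- For $g(x)=e^{i/4}x$, the only run is $x_k=e^{ik/4}x_0$, which does not converge.
- For $g(x)=x/(1+|x|)$, the only run is $x_k=x_0/(1+k|x_0|)$, which converges sublinearly.

In both cases $\bar x$ is the unique solution, and the residuals $x_{k+1}$ stay in $V$. Condition (C2) and the first inequality of (C1) hold near $0$. So the second inequality of (C1) cannot be dropped from either theorem.

**Example 4.3** (distant residuals). Keep $X$, $Y$, $f$ and $\bar y$ from Example 4.2. Put $\zeta=e^{i/4}$ and

$$F\equiv\{0,1\},\qquad\mathcal R(x,u)=\{0,\ 1+u+\varepsilon(\zeta x-u)\}.$$

Then $\mathcal W_x(u)=\{u,u+1\}$ satisfies (A1). For $x,u\in U$ we have $\mathcal R(x,u)\cap V=\{0\}$, which gives (A3). Moreover,

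$$x+\Lambda(x)=\{0,\ -1,\ \zeta x,\ \zeta x+20\}.$$

So (C2) holds on $U$, and for small $x_0\ne0$ the only run is $x_k=\zeta^kx_0$. For $x,u\in U$, the only nonzero residual is $w=1+u$, which occurs when $u=\zeta x$. It satisfies $d(w,\mathcal R(u,u))\le\varepsilon|\zeta u-u|=\varepsilon|u-x|$. So the first inequality of (C1) cannot be dropped from Theorem 3.1.

## 5. Concluding Remarks

The linear and quadratic convergence theorems of [15] do not hold as printed. With (C1) and (C2) added, both follow from one successive approximation and one induction, under the original restrictions on the constants.

Condition (C2) is necessary. Condition (C1) cannot be omitted, although we do not claim that it is the weakest possible repair. Both hold under the relative error bound (3.9), and in that case the reference point need not be a solution.
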